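\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Admissible Reversible Samplers on General State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which reversible Markov chain samplers on a standard Borel space can be uniformly improved, in asymptotic variance per iteration, by another reversible sampler. For nonatomic targets the answer is given by a single antithetic index, and all maximal improvements of a sampler have the same total gain. Neither result requires regularity of the kernel. Under a local boundedness condition, the criterion reduces to one about rejections and one-step small sets. When the full conditionals are nonatomic, we classify the reversible one-component modifications that dominate the random scan Gibbs sampler. One of them, using three conditional draws per update, cannot be improved further and strictly lowers the asymptotic variance of every nonconstant square-integrable function for which it is finite. We apply the results to a Normal-Normal model and a Bayesian random effects model.
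\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_m)$ have distribution $\varpi$ on a product $\X=\X_1\times\cdots\times\X_m$ of standard Borel spaces, where $m=1$ is allowed. Write $G_i$ for the Markov kernel that redraws $X_i$ from its full conditional given $X_{-i}$. For fixed positive probabilities $p_i$, the random scan Gibbs sampler (GS) has kernel $P_{GS}=\sum_i p_iG_i$. Like the Metropolis-Hastings algorithm, it is reversible with respect to $\varpi$. For any reversible kernel $P$, with stationary chain $X^{(0)},X^{(1)},\ldots$, the precision of the Monte Carlo average of $f\in L^2(\varpi)$ is measured by
\[
v(f,P)=\lim_{n\to\infty}n\Var\Big(\frac1n\sum_{j=0}^{n-1}f(X^{(j)})\Big)\in[0,\infty].
\]
A reversible kernel $Q$ {\it dominates} $P$ if $v(f,Q)\le v(f,P)$ for all $f\in L^2(\varpi)$. We call $P$ {\it admissible} if no other reversible kernel dominates it. Kernels that agree at almost every starting point are identified.

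Peskun (1973) and Tierney (1998) showed that a kernel is dominated by any reversible kernel obtained from it by moving probability off the diagonal. Liu (1996) used this to improve the GS on discrete spaces; see also Frigessi, Hwang and Younes (1992) and Neal (2024). With continuous conditionals the GS never repeats a state, so there is nothing to move. Johnson and Flegal (2013) proposed to avoid a whole neighborhood of the current value instead. Their conditional Metropolis-Hastings sampler (CMH) proposes from the full conditional restricted to the complement of that neighborhood. They compared its geometric ergodicity with that of the GS and found smaller errors in simulations. Their work raises a general question. Is avoiding neighborhoods the right form of Peskun's principle on general state spaces, and when exactly can a sampler be uniformly improved?

For a given pair of kernels, dominance is equivalent to $P-Q$ being positive semidefinite (Mira and Geyer, 1999; Salmon and Rosenthal, 2024). On finite spaces, admissibility can then be read from the diagonal of the transition matrix, as in the trace condition of Neal and Rosenthal (2023). We know of no earlier criterion for general state spaces, where the diagonal may be a null set and the trace need not exist.

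We give a necessary and sufficient condition for every reversible kernel. For nonatomic $\varpi$, a kernel is admissible exactly when there are Euclidean embeddings in which its consecutive states come arbitrarily close to being as antithetic as any two states can be (Theorem~\ref{thm:index}). Every reversible kernel has an intrinsic diagonal, and each improvement uses up exactly as much of this diagonal as it gains (Theorem~\ref{thm:diag}). Under a boundedness condition that covers the usual Gibbs and Metropolis-within-Gibbs samplers, rejections and one-step small sets are the only sources of improvement (Theorem~\ref{thm:local}). An example shows that this last statement fails without boundedness.

For the GS with nonatomic conditionals, we find all dominating reversible modifications that change one component at a time (Theorem~\ref{thm:gibbs}). On a connected Euclidean support, none of them forbids a ball of fixed radius around the current value. On the other hand, a rule based on ranks avoids nearby values gradually, dominates the GS strictly, and is admissible (Theorem~\ref{thm:or}). This is a counterpart of Liu's theorem for continuous conditionals.

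All comparisons are per iteration and among reversible kernels. Section~\ref{sec:main} presents the algorithm and the theorems, and Section~\ref{sec:ex} applies them to the two models studied by Johnson and Flegal. The proofs are in the appendix.

\section{Admissible Modifications}\label{sec:main}

\subsection{The Opposite Rank Algorithm}

Suppose the full conditionals are nonatomic. Order each $\X_i$ by a Borel injection $h_i:\X_i\to\R$, which is the identity for a scalar component. One iteration of the {\it opposite rank sampler} (OR) from state $x$ is as follows.
\begin{enumerate}
\item Select component $i$ with probability $p_i$ and make three independent draws from its full conditional.
\item Give $x_i$ and the three draws the ranks $0,1,2,3$.
\item If $x_i$ has rank $r$, replace it by the draw of rank $r+2 \pmod 4$.
\end{enumerate}
Let $u_i(x)$ be the conditional distribution function of $h_i(X_i)$ given $x_{-i}$, evaluated at $h_i(x_i)$. Regard $[0,1]$ as a circle. A draw is selected when the other two fall on different arcs between it and the current value. Hence the OR has kernel
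\begin{equation}\label{eq:or}
P_{OR}(x,dy)=\sum_{i=1}^m p_i\,6t_i(1-t_i)\,G_i(x,dy),\qquad t_i=|u_i(x)-u_i(y)|.
\end{equation}
Equivalently, it adds a $\mathrm{Beta}(2,2)$ variable to $u_i$ modulo one. It has no tuning parameter and no rejections. Ranking conditional draws goes back to the ordered overrelaxation of Neal (1998), which reverses the ranks, and cyclic shifts of the quantile were used by Suwa and Todo (2012).

\subsection{Admissibility}

We write $\ip fg$ for the inner product of real $L^2(\varpi)$ and $a\cdot b$ for that of $\R^k$ or $\ell^2$. All operators are bounded and self-adjoint. We use two orders:
\[
S\succeq0 \ \text{ if } \ip f{Sf}\ge0 \text{ for all } f,
\qquad
S\ge0 \ \text{ if } \ip f{Sg}\ge0 \text{ for all } f,g\ge0 .
\]
The reversible kernels are the operators $P\ge0$ with $P1=1$. For centered $f$, the spectral formula for $v$ (Kipnis and Varadhan, 1986) can be written as
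\begin{equation}\label{eq:var}
\tfrac12\big\{v(f,P)+\|f\|^2\big\}=\sup_{g}\big\{2\ip fg-\ip g{g-Pg}\big\}.
\end{equation}
By convex duality this gives the criterion quoted above: $Q$ dominates $P$ if and only if $P-Q\succeq0$.

Define the {\it antithetic index} of $P$ by
\[
\alpha(P)=\sup_\psi\ \Big\{-E\big[\psi(X^{(0)})\cdot\psi(X^{(1)})\big]\Big\},
\]
where $\psi$ ranges over the measurable maps from $\X$ to Euclidean spaces that take finitely many values and satisfy $\psi(x)\cdot\psi(y)\ge-1$ for all $x,y$. Clearly $0\le\alpha(P)\le1$.

\begin{theorem}\label{thm:index}
Let $\varpi$ be nonatomic and let $P$ be any reversible kernel. Then $P$ is admissible if and only if $\alpha(P)=1$. At the other extreme, $\alpha(P)=0$ if and only if $P\succeq0$.
\end{theorem}

The semidefinite program defining $\alpha$ is a relative of the theta function of Lov\'asz (1979) and of vector coloring (Karger, Motwani and Sudan, 1998).

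We next measure how much improvement is available. For $N\succeq0$ and an orthonormal basis $(e_j)$, let
\[
d_N(x)=\sum_j (N^{1/2}e_j)(x)^2\in[0,\infty].
\]
Then $\int_Ad_N\,d\varpi=\tr(1_AN1_A)$ for all measurable $A$, where functions act by multiplication. So $d_N$ does not depend on the basis and is additive in $N$. Define the {\it diagonal} of $P$ as
\[
D_P=\operatorname*{ess\,sup}_{N\in\cN(P)}d_N,\qquad \cN(P)=\{N:\ N\succeq0,\ N\le P\}.
\]
On a finite space, $D_P(x)=P(x,x)/\varpi(x)$. To connect $D_P$ with neighborhoods, let
\[
\tau(P)=\sup_{\cA_0}\ \inf_{\cA\text{ refines }\cA_0}\ \sum_{A\in\cA}\Pr\big(X^{(1)}\in A\mid X^{(0)}\in A\big),
\]
where $\cA_0$ and $\cA$ are finite measurable partitions and null cells are omitted.

\begin{theorem}\label{thm:diag}
Let $P$ be a reversible kernel for an arbitrary $\varpi$.
\begin{enumerate}
\item[(a)] $P$ is admissible if and only if $D_P=0$ almost everywhere outside at most one point.
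\item[(b)] If $Q$ dominates $P$, then $D_P=d_{P-Q}+D_Q$ almost everywhere.
\item[(c)] Some admissible kernel dominates $P$. If $\varpi$ is nonatomic, every such kernel $Q$ satisfies $d_{P-Q}=D_P$, and hence $\tr(P-Q)=\int D_P\,d\varpi\in[0,\infty]$.
\item[(d)] If $\X$ is a separable metric space and $P$ has a continuous density $p$ with respect to $\varpi$, then $D_P(x)=p(x,x)$ almost everywhere.
\item[(e)] If $\varpi$ is nonatomic and $P$ has a bounded density with respect to $\varpi$, then $\int D_P\,d\varpi=\tau(P)$. In particular, $P$ is admissible if and only if $\tau(P)=0$.
\end{enumerate}
\end{theorem}

The trace of $P-Q$ is the total reduction in lag-one autocovariance over an orthonormal basis. Thus for a nonatomic target, the admissible improvements of $P$ differ only in how they divide a fixed total among functions. Part (e) says that, for bounded densities, avoiding neighborhoods in an averaged sense is both necessary and sufficient for admissibility.

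For the samplers in common use there is a simpler test. For $I\subset\{1,\ldots,m\}$, let $G_I$ redraw the components in $I$ from their joint conditional. Thus $G_\emptyset$ is the identity. Suppose that for some measurable $w:\X\to[0,\infty)$ and almost every $x$,
\begin{equation}\label{eq:bdd}
P(x,dy)\le w(x)w(y)\sum_I G_I(x,dy).
\end{equation}
This holds for any target with a Lebesgue density $\rho$ and any random scan of Gibbs steps, CMH steps, and Metropolis-Hastings steps with locally bounded proposal densities $q$. Indeed, the density of an accepted move relative to $G_I$ is at most $q(x,y)\rho(x_{-I})/\rho(y)$, where $\rho(x_{-I})$ is the marginal density, and a locally bounded $q$ lies below a product $w_0(x)w_0(y)$.

Call $A$ a {\it local set} if $\varpi(A)>0$ and, for some $I$ and $\varepsilon>0$,
\[
P(x,\cdot)\ge\varepsilon\,G_I(x,\cdot\cap A)\quad\text{for almost every }x\in A .
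\]
For $I=\emptyset$ this says that the chain holds with probability at least $\varepsilon$ on $A$. For $I=\{1,\ldots,m\}$ it is the one-step minorization that defines strong aperiodicity (Meyn and Tweedie, 1993).

\begin{theorem}\label{thm:local}
A reversible kernel satisfying \eqref{eq:bdd} is inadmissible if and only if it has two disjoint local sets. If $\varpi$ is nonatomic, this happens if and only if it has one local set.
\end{theorem}

The competing kernels in Theorem~\ref{thm:local} need not satisfy \eqref{eq:bdd}. The condition on $P$ itself cannot be dropped.

\vspace{.1in}
{\it Example.} Let $m=1$ and let $\varpi$ be uniform on the infinite sequences of digits modulo $5$. For $0<s<1$, let $P_s$ select a position $j\ge1$ with probability $(1-s)s^{j-1}$, keep the earlier digits, add $\pm1$ to digit $j$ with equal probabilities, and redraw all later digits. This kernel is reversible and has a density with respect to $\varpi$, which is unbounded when $s>1/5$.

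\begin{proposition}\label{prop:pent}
No $P_s$ has a local set, and $\tau(P_s)\ge1/2$ for $2/5\le s\le1/2$. However, $P_s$ is admissible if and only if $s<1/\sqrt5$.
\end{proposition}

So neither small sets nor neighborhoods decide admissibility in general. The constant $\sqrt5$ is the Lov\'asz number of the pentagon.

\subsection{Uniform Improvements of the GS}

\begin{theorem}\label{thm:gibbs}
Suppose the full conditionals are nonatomic, and let $Q$ be a reversible kernel that changes at most one component per iteration.
\begin{enumerate}
\item[(a)] $Q$ dominates the GS if and only if $Q=\sum_ip_iQ_i$ with
\begin{equation}\label{eq:class}
Q_i(x,dy)=\{1-\psi_i(x)\cdot\psi_i(y)\}\,G_i(x,dy)
\end{equation}
for measurable maps $\psi_i:\X\to\ell^2$ satisfying $|\psi_i|\le1$ and $G_i\psi_i=0$.
\item[(b)] Such a $Q$ is admissible if and only if $|\psi_i|=1$ almost everywhere for every $i$.
\item[(c)] Let $\X_i\subset\R^{d_i}$ and let the full conditional have covariance matrix $\Sigma_i=\Sigma_i(x_{-i})$. Given $x_{-i}$, the stationary expected squared jump under \eqref{eq:class} is at most $2\tr\Sigma_i+2\lambda_{\max}(\Sigma_i)$, compared with $2\tr\Sigma_i$ under $G_i$.
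\item[(d)] Suppose that, for some $i$, each full conditional of $X_i$ is equivalent to Lebesgue measure on a connected open set. Let $r(x)$ be measurable, positive, and continuous in $x_i$ on that set. If $Q$ makes no move with $0<|y_i-x_i|<r(x)$, then $Q$ does not dominate the GS.
\end{enumerate}
\end{theorem}

For $m=1$, part (a) describes all reversible kernels that dominate independent sampling from a nonatomic target. By part (c), a uniform improvement raises the expected squared jump of an isotropic block by a factor of at most $1+1/d_i$. Part (d) applies to the CMH with symmetric neighborhoods, for which it is reversible.

\begin{theorem}\label{thm:or}
Suppose the full conditionals are nonatomic. Then the OR is admissible and dominates the GS. Moreover,
\[
v(f,P_{OR})<v(f,P_{GS})
\]
for every nonconstant $f\in L^2(\varpi)$ with $v(f,P_{GS})<\infty$. If $m\ge2$, the operator norm of $P_{OR}$ on centered functions is at most that of $P_{GS}$.
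\end{theorem}

The gain is bounded. Every kernel in Theorem~\ref{thm:gibbs}(a) satisfies $Q\le2P_{GS}$, so by \eqref{eq:var} it can at most halve $v(f,P_{GS})+\Var_\varpi f$. The extra draws of the OR therefore pay only when drawing from a conditional is cheap compared with computing that conditional or evaluating $f$.

\section{Examples}\label{sec:ex}

We now consider the two models of Johnson and Flegal (2013), with equal selection probabilities. Theorem~\ref{thm:or} applies to both. The first shows that a uniform improvement can be substantial for scalar components, and the second that it is small on average for a large block.

\subsection{Normal-Normal model}

Let $(X_1,X_2)$ be centered bivariate Normal with variances $2$ and $1$ and covariance $1$. Then $X_1\mid X_2\sim N(X_2,1)$ and $X_2\mid X_1\sim N(X_1/2,1/2)$. Let CMH$_c$ exclude the values within $c$ conditional standard deviations of the current one. Let $P_H$ draw the selected component from the half of its conditional that lies across the conditional mean from its current value.

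\begin{proposition}\label{prop:nn}
For every $c>0$, CMH$_c$ is inadmissible and does not dominate the GS. The kernel $P_H$ is admissible and dominates the GS. For $f(x)=x_1$,
\[
v(f,P_{GS})=22,\qquad v(f,P_H)\le22-\frac{24}{\pi}<14.37,\qquad v(f,Q)\ge\frac{24\pi}{\pi+2}-2>12.66,
\]
where $Q$ is any reversible one-component modification that dominates the GS.
\end{proposition}

Thus $P_H$ has asymptotic variance ratio below $0.66$ for this $f$ and increases the asymptotic variance of no function. For comparison, the best mean squared error ratio that Johnson and Flegal estimated for CMH$_c$, in runs of length $1000$, was $0.75$.

\subsection{Bayesian random effects model}

For $K\ge3$ subjects with $\ell$ observations each, let
\[
Y_{ij}\mid\theta,\mu,\lambda\stackrel{ind}{\sim}N(\theta_i,\lambda_e^{-1}),\qquad
\theta_i\mid\mu,\lambda\stackrel{iid}{\sim}N(\mu,\lambda_\theta^{-1}).
\]
Give $\mu$ a proper Normal prior and $\lambda_\theta,\lambda_e$ proper Gamma priors, all independent. The GS updates the three blocks $\theta$, $\mu$ and $\lambda=(\lambda_\theta,\lambda_e)$. The CMH of Johnson and Flegal excludes a ball, an interval and a rectangle centered at the current values, with sizes that depend on the other blocks. Let $\bar y$ be the vector of subject means. Choose orthonormal $a_1,\ldots,a_{K-2}\in\R^K$ orthogonal to $(1,\ldots,1)$ and $\bar y$, and put $f_j=a_j\cdot\theta$.

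\begin{proposition}\label{prop:re}
The CMH does not dominate the GS for any positive neighborhood sizes. If a reversible kernel $Q$ changes one block at a time and dominates the GS, then
\[
\sum_{j}v(f_j,Q)\ \ge\ \Big(1-\frac{6}{5(K-1)}\Big)\sum_{j}v(f_j,P_{GS}).
\]
\end{proposition}

With many subjects, a reversible one-block modification that gains appreciably on these contrasts as a group must therefore lose on some other function.

\section{Appendix}

\subsection{Preliminaries}

Fix refining finite partitions $\cA_n$ that generate the Borel sets of $\X$. Write $\varphi\otimes\varphi$ for the operator $f\mapsto\ip\varphi f\varphi$. Since $\X$ is standard Borel, each $S\ge0$ has a unique finite symmetric measure $\nu_S$ on $\X^2$ with $\ip f{Sg}=\int f(x)g(y)\,d\nu_S$. We extend this linearly to differences of such operators. Then $S\le S'$ if and only if $\nu_S\le\nu_{S'}$.

We use two properties of $\cN(P)$. First, if $N\in\cN(P)$ and $0\le\varphi\le1$, then $\varphi N\varphi\in\cN(P)$. Second, $R=P-N$ satisfies
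\[
|\ip f{Rf}|\le\ip{|f|}{R|f|}\le\ip{|f|}{P|f|}\le\|f\|^2,
\]
so $\|N\|\le2$. Hence $\cN(P)$ is compact and metrizable in the weak operator topology.

The first lemma is a conditional form of the martingale construction of the diagonal of a kernel (compare Brislawn, 1991).

\begin{lemma}\label{lem:gram}
Let $G=G_I$, and let $N\succeq0$ commute with multiplication by bounded functions of $x_{-I}$. There is a sequence $\psi=(\psi_j)$ in the closure of the range of $N$ such that
\begin{equation}\label{eq:gram}
\ip f{Ng}=\sum_jE_\varpi\big[G(\psi_jf)\,G(\psi_jg)\big].
\end{equation}
If $I=\{1,\ldots,m\}$, then $|\psi|^2=d_N$. For a measurable set $B$ and $0\le c<\infty$:
\begin{enumerate}
\item[(i)] If $|\psi|^2\le c$ on $B$, then $1_BN1_B$ has the measure $1_{B\times B}\,\psi(x)\cdot\psi(y)\,d\nu_G$. In particular, $1_BN1_B\le c\,1_BG1_B$.
\item[(ii)] If $1_BN1_B\le cG$, then $|\psi|^2\le c$ almost everywhere on $B$.
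\end{enumerate}
\end{lemma}

\begin{proof}
Apply the Gram-Schmidt procedure in $L^2(G(x,\cdot))$ to the indicators of all cells of the $\cA_n$, returning zero whenever a residual vanishes. The coefficients are measurable functions of $x_{-I}$. This gives functions $e_j$ with $G(e_j^2)\le1$ and, by Parseval's identity, $G(fg)=\sum_jG(fe_j)G(ge_j)$ almost everywhere. Put $\psi_j=N^{1/2}e_j$. Since $N^{1/2}$ also commutes with bounded functions of $x_{-I}$, testing against these functions gives $G(e_jN^{1/2}f)=G(\psi_jf)$. Parseval's identity for $N^{1/2}f$ and $N^{1/2}g$ now yields \eqref{eq:gram}. If $I$ is the full set, the nonzero $e_j$ form an orthonormal basis, so $|\psi|^2=d_N$.

For (i), take $f,g$ vanishing off $B$. The $j$th term of \eqref{eq:gram} is $\int\psi_j(x)\psi_j(y)f(x)g(y)\,d\nu_G$, and we may sum under the integral because $\sum_j|\psi_j(x)\psi_j(y)|\le c$ on $B\times B$.

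For (ii), let $C\in\cA_n$, let $H$ be a set determined by $x_{-I}$, and take $f=g=1_{B\cap C\cap H}$. As $H$ is arbitrary, we get $\sum_jG(\psi_j1_B1_C)^2\le c\,G(1_C)^2$ almost everywhere. That is,
\[
\sum_jE_\varpi[\psi_j1_B\mid X_{-I},\cA_n]^2\le c .
\]
Martingale convergence and Fatou's lemma finish the proof.
\end{proof}

Let $E_I=\{(x,y):x_{-I}=y_{-I}\}$.

\begin{lemma}\label{lem:restrict}
If $N\in\cN(P)$, the restriction of $\nu_N$ to $E_I$ is the measure of an operator $N_I\succeq0$ that commutes with bounded functions of $x_{-I}$.
\end{lemma}

\begin{proof}
The restriction defines a bounded operator because $|\nu_N|\le\nu_P+\nu_{P-N}$. It commutes as stated because $x_{-I}=y_{-I}$ on $E_I$. Take refining finite partitions of $\X$ whose cells depend only on $x_{-I}$ and which eventually separate its values. The sets $\bigcup_CC\times C$ decrease to $E_I$. By dominated convergence, $\ip f{N_If}=\lim\sum_C\ip{f1_C}{N(f1_C)}\ge0$.
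\end{proof}

\begin{lemma}\label{lem:two}
$P$ is inadmissible if and only if $D_P>0$ on two disjoint sets of positive measure.
\end{lemma}

\begin{proof}
Let $Q\ne P$ dominate $P$. Then $N=P-Q$ is a nonzero element of $\cN(P)$ with $N^{1/2}1=0$. So for an orthonormal basis $(e_j)$, some $N^{1/2}e_j$ is nonzero and has mean zero. The sets where it is positive and negative are as required.

Conversely, let $A$ and $A'$ be two such sets. Some $N\in\cN(P)$ has $1_AN1_A\ne0$. Then $\ip{1_B}{N1_B}>0$ for some $B\subset A$, since otherwise $N$ would annihilate every such indicator. By compactness, choose $N_A$ to maximize $\ip1{N1}$ over the $N\in\cN(P)$ with $N=1_AN1_A$. The maximum is positive. For any measurable $B$, compare $N_A$ with $\varphi N_A\varphi$, where $\varphi=1-t1_B$, and let $t\downarrow0$. This gives $\ip{1_B}{N_A1}\ge0$, so $N_A1\ge0$.

Define $N_{A'}$ in the same way. Since $A$ and $A'$ are disjoint, $M=N_A+N_{A'}$ belongs to $\cN(P)$ and has rank at least two. Put $h=M1\ge0$ and
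\[
N=M-\frac{h\otimes h}{\ip1h}.
\]
The Cauchy-Schwarz inequality for $M$ gives $N\succeq0$. Also $N\ne0$, $N1=0$ and $N\le M\le P$. Thus $P-N$ is a different reversible kernel that dominates $P$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:index}}

We first show that
\begin{equation}\label{eq:dual}
1-\alpha(P)=\max_{N\in\cN(P)}\ip1{N1}.
\end{equation}
Let $\psi=(\psi_l)$ be allowed in the definition of $\alpha$, so that $k(x,y)=1+\psi(x)\cdot\psi(y)\ge0$. For $N\in\cN(P)$,
\[
\int k\,d\nu_P\ge\int k\,d\nu_N=\ip1{N1}+\sum_l\ip{\psi_l}{N\psi_l}\ge\ip1{N1}.
\]
So the left side of \eqref{eq:dual} is at least the right side.

For the reverse inequality, index symmetric matrices by the non-null cells of $\cA_n$. Let $M_{AB}=\ip{1_A}{P1_B}$ and let $J$ be the matrix of ones. Suppose $k$ has nonnegative entries and $k-J$ is positive semidefinite. Then $k-J$ is the Gram matrix of an allowed $\psi$, taken to be zero on null cells, so $\sum M_{AB}k_{AB}\ge1-\alpha(P)$. These constraints hold strictly when $k$ is $2J$ plus the identity. Semidefinite programming duality therefore gives a positive semidefinite matrix $S$ with
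\[
S_{AB}\le M_{AB}\ \text{ for all }A,B,\qquad \sum S_{AB}\ge1-\alpha(P).
\]
Define $N_n$ by $\ip f{N_ng}=\sum S_{AB}f_Ag_B$, where $f_A$ is the average of $f$ on $A$. If $\Pi_n$ is conditional expectation given $\cA_n$, then $N_n\in\cN(\Pi_nP\Pi_n)$, so $\|N_n\|\le2$. Since $\Pi_nP\Pi_n\to P$ strongly, any weak limit point $N$ of the $N_n$ lies in $\cN(P)$ and has $\ip1{N1}\ge1-\alpha(P)$. This proves \eqref{eq:dual}.

Now $\cN(P)$ is closed under $N\mapsto1_BN1_B$. So $\alpha(P)=1$ if and only if $\ip{1_B}{N1_B}=0$ for all $B$ and all $N\in\cN(P)$. This means that $\cN(P)=\{0\}$, or equivalently $D_P=0$. As $\varpi$ is nonatomic, Lemma~\ref{lem:two} shows that this is equivalent to admissibility.

Finally, $\alpha(P)=0$ if and only if $\nu_{P-N}$ has total mass zero for some $N\in\cN(P)$. This means that $P\in\cN(P)$, that is, $P\succeq0$.

\subsection{Proof of Theorem \ref{thm:diag}}

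(a) In a standard Borel space, a set of positive measure that cannot be split into two such sets is a single point up to a null set. So this is Lemma~\ref{lem:two}.

\medskip
(b) Put $N=P-Q$. If $M\in\cN(Q)$, then $N+M\in\cN(P)$. Hence $d_N+D_Q\le D_P$.

For the reverse inequality, let $N'\in\cN(P)$ and $\varphi=N'^{1/2}e$ with $\|e\|\le1$. Then $N'\succeq\varphi\otimes\varphi$. For rational $a>0$ and $0\le c<a^2$, put
\[
B=\{\varphi\ge a,\ d_N\le c\},\qquad M=1_B\Big(N'-\frac c{a^2}\,\varphi\otimes\varphi\Big)1_B .
\]
By Lemma~\ref{lem:gram}(i),
\[
1_BN1_B\le c\,1_B\otimes1_B\le\frac c{a^2}(\varphi1_B)\otimes(\varphi1_B).
\]
It follows that $M\le1_B(P-N)1_B\le Q$. Also $M\succeq(1-c/a^2)(\varphi1_B)\otimes(\varphi1_B)$. Thus $M\in\cN(Q)$, and $D_Q\ge d_M\ge a^2-c$ on $B$. Varying $a$ and $c$ gives $\max(\varphi,0)^2\le d_N+D_Q$ almost everywhere. Now take the supremum over the finite rational combinations $e$ of an orthonormal basis with $\|e\|\le1$. The left side becomes $d_{N'}$, and (b) follows.

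\medskip
(c) The reversible kernels that dominate $P$ form a nonempty weakly compact set. For an orthonormal basis $(e_j)$, let $Q$ minimize $\sum_j2^{-j}\ip{e_j}{Qe_j}$ over this set. If $Q'$ dominates $Q$, then $Q-Q'\succeq0$ and minimality forces $\ip{e_j}{(Q-Q')e_j}=0$ for all $j$. So $Q'=Q$, and $Q$ is admissible. If $\varpi$ is nonatomic, every admissible $Q$ has $D_Q=0$ by (a), and (b) applies.

\medskip
(d) Suppose $0\le a\le p\le c$ on $B\times B$. Then $a1_B\otimes1_B\in\cN(P)$, so $D_P\ge a$ on $B$. Lemma~\ref{lem:gram}(ii) gives $D_P\le c$ on $B$. Let $B$ range over a countable base and use continuity.

\medskip
(e) Let $Q$ be admissible and dominate $P$, and put $N=P-Q$. Then $\tr N=\int D_P\,d\varpi$ by (c). By Lemma~\ref{lem:gram}, $N$ has a bounded kernel. So $Q$ has a symmetric density $q\le b<\infty$. Put
\[
t_\cA(S)=\sum_{A\in\cA}\ip{1_A}{S1_A}/\varpi(A).
\]
Then $t_\cA(P)=t_\cA(N)+t_\cA(Q)$ is the sum in the definition of $\tau$. The term $t_\cA(N)$ is the trace of a compression of $N$, so it increases under refinement and has supremum $\tr N$. Since $t_\cA(Q)\ge0$, it remains to show that every $\cA_0$ has refinements on which $t_\cA(Q)$ is arbitrarily small.

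Fix $\varepsilon>0$. We claim that each non-null set $C$ contains a non-null set $B$ with
\begin{equation}\label{eq:sparse}
\ip{1_B}{Q1_B}\le2\varepsilon\,\varpi(B)^2 .
\end{equation}
Say that $x$ and $y$ are joined if $q(x,y)<\varepsilon$, and let $\Omega_k\subset C^k$ be the set of pairwise joined $k$-tuples. Suppose some $\Omega_k$ is null, and take the least such $k\ge2$. By Fubini's theorem there is a tuple in $\Omega_{k-2}$, empty if $k=2$, with the following property: the set $A\subset C$ of points joined to all its entries is non-null, and almost no pair in $A\times A$ is joined. Then $\varepsilon1_A\otimes1_A\in\cN(Q)$, which contradicts $D_Q=0$. So every $\Omega_k$ is non-null.

Take $k\ge b/\varepsilon$, and identify the nonatomic space $C$ with an interval under Lebesgue measure. By martingale convergence, almost every tuple in $\Omega_k$ has distinct entries and the averages of $q$ over the dyadic squares containing $(x_j,x_l)$ converge to $q(x_j,x_l)<\varepsilon$ for all $j\ne l$. For one such tuple, let $B$ be the union of the $k$ dyadic intervals of a sufficiently fine level that contain its entries. The average of $q$ on $B\times B$ is at most $\varepsilon+b/k$, which proves \eqref{eq:sparse}.

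Take a maximal disjoint family of non-null sets satisfying \eqref{eq:sparse}, each inside a cell of $\cA_0$. It is countable and covers almost all of $\X$. Keep finitely many members, leaving a remainder of measure at most $\varepsilon/b$, and split the remainder along $\cA_0$. The resulting partition has $t_\cA(Q)\le3\varepsilon$.

\subsection{Proof of Theorem \ref{thm:local}}

If $A$ is local, then $N=\varepsilon1_AG_I1_A\in\cN(P)$. For every non-null $B\subset A$ we have $\ip{1_B}{N1_B}\ge\varepsilon\varpi(B)^2>0$, so $\int_Bd_N\,d\varpi>0$. Hence $D_P>0$ almost everywhere on $A$. Non-null subsets of local sets are local. By Lemma~\ref{lem:two}, it now suffices to show that every non-null $C\subset\{D_P>0\}$ contains a local set.

Shrink $C$ so that $w\le n$ on it, and take $N\in\cN(P)$ with $N=1_CN1_C\ne0$. Choose $I$ minimal under inclusion with $N_I\ne0$. By minimality, $\nu_{N_I}$ is concentrated on
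\[
F=\{(x,y)\in C\times C:\ x_i\ne y_i\text{ exactly when }i\in I\}.
\]
Consider $G_{I'}$ for another index set $I'$. If $I'$ does not contain $I$, then $\nu_{G_{I'}}(F)=0$. If it does, a draw from $G_{I'}$ can be made by first drawing the components in $I'\setminus I$ and then applying $G_I$. The pair lands in $E_I$ only when the first stage changes nothing, so $\nu_{G_{I'}}\le\nu_{G_I}$ on $E_I$. Thus \eqref{eq:bdd} gives $N_I\le2^mn^2G_I$.

By Lemmas~\ref{lem:gram} and~\ref{lem:restrict}, $d\nu_{N_I}=\psi(x)\cdot\psi(y)\,d\nu_{G_I}$ for a bounded map $\psi:\X\to\ell^2$ that vanishes off $C$ and is not almost everywhere zero. Since $\ell^2$ is separable, there is $z\ne0$ such that $A=\{|\psi-z|\le|z|/4\}$ is non-null. Then $A\subset C$, and $\psi(x)\cdot\psi(y)\ge7|z|^2/16$ on $A\times A$. Therefore
\[
\nu_P\ge\nu_{N_I}\ge\tfrac7{16}|z|^2\,\nu_{G_I}\quad\text{on }A\times A,
\]
and $A$ is local.

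\subsection{Proof of Theorem \ref{thm:gibbs}}

(a) Under the stated conditions, \eqref{eq:class} defines a reversible kernel with
\begin{equation}\label{eq:gain}
\ip f{(G_i-Q_i)f}=E_\varpi|G_i(f\psi_i)|^2\ge0 .
\end{equation}
So $Q$ dominates the GS. Conversely, let $N=P_{GS}-Q\succeq0$, so that $N\in\cN(P_{GS})$. The GS puts no mass on the diagonal $E_\emptyset$. Thus $N_\emptyset\le0$, while $N_\emptyset\succeq0$ by Lemma~\ref{lem:restrict}. Hence $N_\emptyset=0$ and $Q$ never holds. The sets $E_{\{i\}}$ meet only in the diagonal and together carry both kernels. So $N=\sum_iN_{\{i\}}$ and $N_{\{i\}}\le p_iG_i$. Lemmas~\ref{lem:gram} and~\ref{lem:restrict}, applied to $N_{\{i\}}/p_i$, give \eqref{eq:class} with $|\psi_i|\le1$. Finally, $0=\ip1{N1}=\sum_ip_iE_\varpi|G_i\psi_i|^2$.

\medskip
(b) Condition \eqref{eq:bdd} holds and $\varpi$ is nonatomic, so we may use Theorem~\ref{thm:local}. If $|\psi_i|\le1-\delta$ on a non-null set for some $\delta>0$, that set is local. Now suppose $|\psi_i|=1$ for all $i$, and let $A$ be local with index set $I$. Since $Q$ never holds, $I\ne\emptyset$. The conditionals are nonatomic, so $G_I$ almost surely changes every component in $I$. This forces $I=\{i\}$ for some $i$. But the density in \eqref{eq:class} equals $|\psi_i(x)-\psi_i(y)|^2/2$. By separability, $A$ has non-null subsets $B$ on which $\psi_i$ has arbitrarily small diameter, and $\nu_{G_i}(B\times B)>0$. So the density is not bounded away from zero on $A\times A$, a contradiction.

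\medskip
(c) Fix $x_{-i}$, let $\xi$ be $X_i$ minus its conditional mean, and write $\psi_i=(\psi_{ij})_j$. The expected squared jump equals $2\tr\Sigma_i+2\sum_j|G_i(\xi\psi_{ij})|^2$. By the Cauchy-Schwarz inequality, $|G_i(\xi\psi_{ij})|^2\le\lambda_{\max}(\Sigma_i)\,G_i(\psi_{ij}^2)$. Sum over $j$ and use $|\psi_i|\le1$.

\medskip
(d) Suppose $Q$ dominates the GS. For almost every $x_{-i}$, part (a) gives $\psi_i(x)\cdot\psi_i(y)=1$ for almost all pairs with $y_{-i}=x_{-i}$ and $|y_i-x_i|<r(x)$. For these pairs, $\psi_i(x)$ and $\psi_i(y)$ are the same unit vector. By continuity of $r$, every point of the open set has a neighborhood on which $\psi_i$ is almost everywhere a constant unit vector. By connectedness the constant is the same throughout. This contradicts $G_i\psi_i=0$.

\subsection{Proof of Theorem \ref{thm:or}}

For $0\le t\le1$ we have the Fourier series $1-6t(1-t)=6\pi^{-2}\sum_{k\ge1}k^{-2}\cos2\pi kt$. So \eqref{eq:or} has the form \eqref{eq:class} with
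\[
\psi_i=\Big(\frac{\sqrt6}{\pi k}\cos2\pi ku_i,\ \frac{\sqrt6}{\pi k}\sin2\pi ku_i\Big)_{k\ge1}.
\]
Here $|\psi_i|=1$, and $G_i\psi_i=0$ because $u_i$ is conditionally uniform. Theorem~\ref{thm:gibbs} gives dominance and admissibility.

Put $N_i=G_i-Q_i$. Off a null set, $x$ is determined by $x_{-i}$ and $u_i(x)$. Expanding in conditional Fourier series, $N_i$ annihilates the constant term and multiplies frequency $k$ by $3/(\pi k)^2$. Hence $\|N_i\|\le3/\pi^2$, and $\ip z{N_iz}>0$ whenever $z\ne0$ and $G_iz=0$.

Let $Lg=(g-G_ig)_{i=1}^m$, and let $\mathcal H$ be the closure of the range of $L$ under the norm $\|z\|^2=\sum_ip_i\|z_i\|^2$. The continuous form $b(z)=\sum_ip_i\ip{z_i}{N_iz_i}$ is positive on $\mathcal H\setminus\{0\}$, and
\[
\ip g{g-P_{GS}g}=\|Lg\|^2,\qquad \ip g{g-P_{OR}g}=\|Lg\|^2+b(Lg).
\]
Let $f\ne0$ be centered with $v(f,P_{GS})<\infty$. By \eqref{eq:var}, the map $Lg\mapsto\ip fg$ is well defined and extends to a nonzero bounded linear functional $\Lambda$ on $\mathcal H$. For the OR, the right side of \eqref{eq:var} is the maximum of $2\Lambda(z)-\|z\|^2-b(z)$ over $\mathcal H$. It is attained at some $z\ne0$. As $b(z)>0$, it is strictly less than $2\Lambda(z)-\|z\|^2$, which is at most the right side of \eqref{eq:var} for the GS.

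Finally, for centered $f$ of norm one, $-3/\pi^2\le\ip f{P_{OR}f}\le\ip f{P_{GS}f}$. If $m\ge2$, some $p_i\le1/2$, and any such $f$ depending on $x_i$ alone has $\ip f{P_{GS}f}\ge1/2>3/\pi^2$. The norm comparison follows.

\subsection{Proof of Proposition \ref{prop:pent}}

The chain never holds. Any non-null set $A$ fills more than $4/5$ of some cylinder, so it has positive measure in all five subcylinders of the next level. There are no moves between two of these whose last digits differ by $2$. So $A$ is not local.

Together with the constants, the functions $h(x_1,\ldots,x_{j-1})e^{2\pi \mathrm{i}kx_j/5}$ with $j\ge1$ and $1\le k\le4$ span complex $L^2(\varpi)$. They are eigenfunctions of $P_s$ with eigenvalues $s^{j-1}\{s+(1-s)\cos(2\pi k/5)\}$. Since $\cos(2\pi k/5)\ge-(1+\sqrt5)/4$, these are nonnegative for $s\ge1/\sqrt5$. Then $\alpha(P_s)=0$, and $P_s$ is inadmissible by Theorem~\ref{thm:index}.

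Next let $k_0(a,a')$ equal $\sqrt5$, $0$ or $(5-\sqrt5)/2$ according as $a-a'$ is $0$, $\pm1$ or $\pm2$ modulo $5$. This circulant matrix has row sums $5$. Its other eigenvalues are at least $\sqrt5-(5-\sqrt5)(1+\sqrt5)/4=0$. So $k_0\succeq J$, and the same holds for tensor powers. Thus $\prod_{j\le n}k_0(x_j,y_j)=1+\psi(x)\cdot\psi(y)$ for an allowed $\psi$. Along a transition, this product is zero if the selected position is at most $n$ and is $5^{n/2}$ otherwise. Hence $1-\alpha(P_s)\le(\sqrt5\,s)^n$ for all $n$, and $P_s$ is admissible for $s<1/\sqrt5$.

Finally let $2/5\le s\le1/2$ and $F(B)=\ip{1_B}{P_s1_B}$. It suffices to show that $F(B)\ge\varpi(B)^2/2$. By approximation we may assume that $B$ depends on finitely many initial digits, and we induct on their number. The cases $B=\emptyset$ and $B=\X$ are clear. Let $B_a$ be the section of $B$ with first digit $a$, and let $b_a=\varpi(B_a)$. Then
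\[
F(B)=\frac s5\sum_aF(B_a)+\frac{1-s}5\sum_ab_ab_{a+1}
\ge\frac s{10}\Big\{\Big(\sum_ab_a\Big)^2-2\sum_ab_ab_{a+2}\Big\}.
\]
The pairs $\{a,a+2\}$ form a triangle-free graph, so $\sum_ab_ab_{a+2}\le(\sum_ab_a)^2/4$ by Motzkin and Straus (1965). Since $\sum_ab_a=5\varpi(B)$, we obtain $F(B)\ge\frac54s\,\varpi(B)^2\ge\varpi(B)^2/2$.

\subsection{Proof of Proposition \ref{prop:nn}}

The excluded interval has a conditional mass that varies with its center, so CMH$_c$ rejects with positive probability. It is inadmissible by Theorem~\ref{thm:local} and does not dominate the GS by Theorem~\ref{thm:gibbs}(d). Let $r_1=4(x_1-x_2)$ and $r_2=4(x_2-x_1/2)$. Then $P_H$ has the form \eqref{eq:class} with $\psi_i=\operatorname{sign}r_i$, so it is admissible and dominates the GS.

For $g=4(x_1+x_2)$ we have $g-G_ig=r_i$ and $g-P_{GS}g=(r_1+r_2)/2=f$. Also $\|f\|^2=2$ and $\ip fg=(\|r_1\|^2+\|r_2\|^2)/2=12$. So \eqref{eq:var} gives $v(f,P_{GS})=22$.

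For any $Q$ as in \eqref{eq:class}, conditional normality gives
\[
E_\varpi|G_i(r_i\psi_i)|^2\le E_\varpi(G_i|r_i|)^2=\frac2\pi\|r_i\|^2,
\]
with equality for $P_H$. By \eqref{eq:gain}, $\ip g{g-Qg}\le12(1+2/\pi)$. Using multiples of $g$ in \eqref{eq:var} gives the lower bound.

For $P_H$, the operator $N_i=G_i-Q_i$ is the orthogonal projection onto the functions $\psi_ih(x_{-i})$. So the inverse of $z\mapsto z+N_iz$ is $z\mapsto z-N_iz/2$. For any $g'$, put $z_i=g'-G_ig'$. Then
\[
2\ip f{g'}-\ip{g'}{g'-P_Hg'}=\frac12\sum_i\big\{2\ip{r_i}{z_i}-\ip{z_i}{z_i+N_iz_i}\big\}
\le\frac12\sum_i\ip{r_i}{r_i-\tfrac12N_ir_i}.
\]
The right side is $12(1-1/\pi)$, and \eqref{eq:var} gives the upper bound.

\subsection{Proof of Proposition \ref{prop:re}}

The first claim is Theorem~\ref{thm:gibbs}(d) for the block $\theta$. Given $(\mu,\lambda)$, the vector $\theta$ is Normal with mean in the span of $(1,\ldots,1)$ and $\bar y$. Its coordinates are independent with variance $\sigma^2=(\lambda_\theta+\ell\lambda_e)^{-1}$. The likelihood is at most a constant times $\lambda_e^{K\ell/2}$, so $s^2=E_\varpi\sigma^2$ is finite. Thus $G_\theta f_j=0$ and $\|f_j\|^2=s^2$. The other two updates leave $f_j$ unchanged, so $P_{GS}f_j=\frac23f_j$ and $v(f_j,P_{GS})=5s^2$.

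Write $Q$ as in \eqref{eq:class}, and put $b_j=s^{-2}E_\varpi|G_\theta(f_j\psi_\theta)|^2$. The functions $f_j/\sigma$ are conditionally orthonormal, so Bessel's inequality and $|\psi_\theta|\le1$ give $\sum_jb_j\le1$. By \eqref{eq:gain}, $\ip{f_j}{f_j-Qf_j}=s^2(1+b_j)/3$. Using multiples of $f_j$ in \eqref{eq:var} gives $v(f_j,Q)\ge s^2\{6/(1+b_j)-1\}$. By Jensen's inequality,
\[
\frac1{K-2}\sum_jv(f_j,Q)\ge s^2\Big(\frac{6(K-2)}{K-1}-1\Big)=5s^2\Big(1-\frac6{5(K-1)}\Big).
\]

\end{document}
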